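# On the Exact Power of Adaptive Adversaries over Unbounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite domain, a statistical problem that can be solved under oblivious corruption can also be solved under adaptive corruption with the same budget. On unbounded domains this is false. We determine what holds instead. Given a loss function satisfying a mild compactness condition, and an error guarantee against oblivious adversaries, we give an exact formula for the worst-case error against adaptive adversaries. The upper bound uses a sample size that does not depend on the domain. The lower bound uses a single adversary that knows neither the distribution nor the learner.

The formula shows that an adaptive deletion is worth one oblivious corruption, while an adaptive insertion is worth $h-1$ in the worst case, where $h$ is the Helly number of the sets of acceptable answers. We also obtain the optimal loss of accuracy for estimation in norms and for distribution learning, and the exact threshold for learning with bounded lists.

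## 1 Introduction

A statistical problem asks for information about an unknown distribution $p$, given samples and a class $\mathcal C$ known to contain $p$. The answer may be a hypothesis that $p$ satisfies, a parameter, or an estimate of $p$ itself. There are two standard ways to model corruption of the data.

> An *oblivious adversary* replaces $p$ by a nearby distribution, which is then sampled independently.

> An *adaptive adversary* inspects a sample from $p$, and then deletes and inserts points.

Blanc and Valiant (2024) proved that the two are equivalent, at a cost in samples that grows with the logarithm of the domain size. Lechner, Bie and Kamath (2025) showed that this dependence cannot be removed. They exhibited a class that is learnable under oblivious insertions but not under adaptive ones.

Their class is also unlearnable under oblivious deletions. It therefore does not tell us whether robustness to *all* oblivious corruptions protects against adaptivity. This leaves a general question.

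> *On an unbounded domain, what does a guarantee against oblivious adversaries imply about adaptive adversaries?*

We answer this question exactly. The answer depends on how the sets of good answers intersect. Table 1 lists four cases.

| Problem | Oblivious guarantee | Adaptive insertion of an $\eta$ fraction | Adaptive replacement of an $\eta$ fraction |
|---|---|---|---|
| Helly number $h$ | tolerates budgets below $\beta$ | $\eta<\beta/(h-1)$ | $\eta<\beta/h$ |
| Norm with Jung constant $J$ | error $\alpha\cdot$budget | error $2J\alpha\eta$ | error $4J\alpha\eta$ |
| Distribution learning | error $\alpha\cdot$budget | error $2\alpha\eta$ | error $4\alpha\eta$ |
| Bounded lists | exact answer at budgets below $\beta$ | $\eta<\beta/(1-\beta)$ | $\eta<1-\sqrt{1-\beta}$ |

*Table 1: Adaptive guarantees implied by oblivious ones. None of the thresholds or constants can be improved.*

### 1.1 Results and techniques

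Suppose the adversary inserts an $a$ fraction and deletes an $s$ fraction of the points. A corrupted sample may have several explanations. Explanation $i$ says that a subset $R_i$ is clean and that the target is $\theta_i$. A group $I$ of explanations agrees that $\bigcap_{i\in I}R_i$ is clean, so this intersection is a sample that has suffered only deletions. Our main result says that the resulting constraints are the only ones.

**Theorem 1.1** (Informal version of Theorem 4.3). *Suppose a problem can be solved with error $f(\beta)$ under oblivious corruption of a $\beta$ fraction. Consider sets $R_1,\dots,R_K$ of measure $1-s$ in a space of measure $1-s+a$. Consider targets $\theta_1,\dots,\theta_K$ such that every group $I$ has a common answer with error at most*
$$f\Big(1-\text{measure of }\bigcap_{i\in I}R_i\Big).$$
*The worst-case adaptive error is the supremum, over these configurations, of the best error achievable for all $K$ targets at once.*

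For problems whose answers are either right or wrong, the formula reduces to one number.

**Theorem 1.2** (Informal version of Theorem 7.1). *Suppose the sets of acceptable answers have Helly number $h$, and let $\beta^*<1$ be the largest fraction of oblivious deletions that the problem tolerates. The problem is adaptively solvable if $s+(h-1)a<\beta^*$, and unsolvable if $s+a/(h-1)>\beta^*$. Both bounds are attained.*

For $h=2$ the bounds coincide. This identifies the adaptive breakdown point of every composite testing problem, and of every problem of estimating a real parameter to a given tolerance.

The upper bound (Section 5) rests on the fact that adaptive deletion can be simulated obliviously on any domain. Our learner keeps each explanation on whose large subsets the oblivious learner behaves correctly. It then finds one answer that serves all of them.

For the lower bound (Section 6), each explanation has a secret key that refutes it. The key is displayed on the points that the explanation regards as inserted, and it can be checked against fresh samples. An oblivious adversary cannot forge the key of the true explanation. To keep another explanation alive, it must erase every copy of that explanation's key. An adaptive adversary can forge the missing key after seeing the sample. All explanations then look equally refuted.

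The results are information-theoretic. Our learner is not computationally efficient, and the hard classes are built for the purpose.

## 2 Related work

Blanc, Lange, Malik and Tan (2022) proved the equivalence of adaptive and oblivious insertions on finite domains. Blanc and Valiant (2024) extended it to general corruptions. For deletions their bound is already independent of the domain. Our Lemma 5.1 is a version of that result. We include a proof, which like theirs uses correlation rounding (see also Raghavendra and Tan, 2012; Berta et al., 2023). Canonne et al. (2023) showed a polynomial gap in sample complexity for Gaussian mean testing. Vallinayagam, Pensia and Jog (2026) compared the models for testing between two fixed distributions.

We take three ideas from Lechner et al. (2025): forging an indicator point to fit the sample, turning subtractive confusion into additive confusion, and asking for a universal adversary. Classes with indicator points come from Ben-David et al. (2023). The arguments of Lechner et al. confuse two alternatives. Ours confuse arbitrarily many, and control the oblivious cost of confusing each subfamily.

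Intersecting two plausible clean subsets is the idea behind resilience (Steinhardt, Charikar and Valiant, 2018), where it is also used to bound list sizes. It is related to minimum distance estimation (Donoho and Liu, 1988; Zhu, Jiao and Steinhardt, 2019) and to the equivalence of insertions and deletions for codes (Levenshtein, 1966). Helly numbers govern fault tolerance in Byzantine agreement through a similar count (Mendes et al., 2015; Nowak and Rybicki, 2019), and they appear in proper learning (Bousquet et al., 2020). Our contribution is to obtain the intersection constraints from an arbitrary oblivious learner and to prove that they are complete.

## 3 Setup

### 3.1 Preliminaries

The domain $\mathcal X$ is countable. This avoids questions of measurability, and none of our upper bounds depends on $\mathcal X$. Samples are multisets. Learners and adversaries may be randomized.

A *loss* is a function $L:\Theta\times\mathcal Y\to[0,\infty]$, measurable in its second argument, such that every target $\theta\in\Theta$ has an answer $y$ with $L(\theta,y)=0$. A *problem* is a class $\mathcal C$ of distributions on some domain, together with a target $\theta(p)$ for each $p\in\mathcal C$. Distribution learning is the case $\theta(p)=p$ and $L=d_{\mathrm{TV}}$. The *radius* of $F\subseteq\Theta$ is
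$$\operatorname{rad}(F)=\inf_{y\in\mathcal Y}\ \sup_{\theta\in F}L(\theta,y).$$

**Definition 3.1** (Tame loss). A loss is *tame* if for all $r<r'$ there is an integer $h$ with the following property. If every subset of $F\subseteq\Theta$ with at most $h$ elements has radius at most $r$, then some answer has loss at most $r'$ on all of $F$.

A loss is tame if $\Theta$ or $\mathcal Y$ is finite, or if it is real-valued and continuous on a product of compact metric spaces. By Helly's theorem, it is also tame if each $L(\theta,\cdot)$ is convex and continuous on a compact convex set $\mathcal Y\subseteq\mathbb R^d$.

### 3.2 Oblivious and adaptive adversaries

An *oblivious adversary with budget $\beta$* replaces $p$ by a distribution $q$ with $d_{\mathrm{TV}}(p,q)\le\beta$. The learner then receives a sample from $q^m$. The adversary is *subtractive* if $(1-\beta)q\le p$.

Let $a\ge0$ and $0\le s<1$. An *adaptive $(a,s)$-adversary* receives $S\sim p^m$, deletes at most $sm$ points and inserts at most $am$ points. Additive adversaries have $s=0$. Replacement, also called strong contamination, is the case $a=s$. Requiring its output to have size exactly $m$ changes nothing, since the output can be padded or trimmed.

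**Definition 3.2** (Solvability). A problem is *solvable with error $r$* against a family of adversaries if the following holds for every $\delta>0$ and all sufficiently large $m$. Some learner, for every $p\in\mathcal C$ and every adversary in the family, outputs $y$ with $L(\theta(p),y)\le r$ with probability at least $1-\delta$.

The learner may depend on $m$ and on the budgets.

**Definition 3.3** (Oblivious robustness). A *profile* is a nondecreasing function $f:[0,1]\to[0,\infty]$ that is infinite above some *cutoff* $\beta_0<1$. A problem is *$f$-robust* if, for all $\beta'<\beta$, it is solvable with error $f(\beta)$ against oblivious adversaries with budget $\beta'$. It is *subtractively $f$-robust* if this holds against the subtractive ones.

For $\alpha>0$, a problem is *(subtractively) $\alpha$-robust* if this holds for $f(\beta)=\alpha\beta$ with every cutoff.

## 4 The worst-case adaptive error

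We now state the main theorem and introduce the class and adversary used for its lower bound.

**Definition 4.1** (System). An *$(a,s)$-system* consists of a measure $\mu$ on a finite set $\Omega$ with $\mu(\Omega)\le1-s+a$, and sets $R_1,\dots,R_K\subseteq\Omega$ of measure $1-s$. For nonempty $I\subseteq[K]$, put
$$R_I=\bigcap_{i\in I}R_i,\qquad c(I)=1-\mu(R_I).$$

Each $R_i$ misses measure at most $a$, so
$$c(I)\le s+(|I|-1)a. \tag{1}$$
If $s+(K-1)a\le1$, equality holds for every $I$ in the *disjoint system*. It has $\Omega=\{0,\dots,K\}$ and $R_i=\Omega\setminus\{i\}$, with $\mu(0)=1-s-(K-1)a$ and $\mu(j)=a$ for $j\ge1$.

**Definition 4.2** (Admissible family). Targets $\theta_1,\dots,\theta_K$ are *$(f,a,s)$-admissible* if there is an $(a,s)$-system such that every nonempty $I\subseteq[K]$ has an answer $y_I$ with
$$\max_{i\in I}L(\theta_i,y_I)\le f(c(I)).$$
Let $f^\sharp(a,s)$ be the supremum of the radii of all finite admissible families.

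**Theorem 4.3.** *Let $L$ be a loss and $f$ a profile with cutoff $\beta_0$. Let $0\le a<a'$ and $0\le s<1$.*

1. *If $L$ is tame, every subtractively $f$-robust problem is solvable against adaptive $(a,s)$-adversaries with every error $r>f^\sharp(a',s)$.*
2. *For every $r<f^\sharp(a,s)$, some subtractively $f$-robust problem is not solvable with error $r$ against adaptive $(a',s)$-adversaries. One fixed adversary defeats all learners. If $\beta_0<1/2$, the problem is $f$-robust against all oblivious adversaries.*

The function $f^\sharp$ is nondecreasing in $a$. For a tame loss and any fixed $s$, the worst-case adaptive error is therefore exactly $f^\sharp(a,s)$ for all but countably many $a$.

**The hard class.** Fix an $(f,a,s)$-admissible family and its system. Choose a prime $Q$ with $Q(1-\beta_0)>2$. If $\beta_0<1/2$, require also $\beta_0+1/Q<1/2$.

A point of the domain has a *label* in $\Omega\cup\{\star\}$ and *tags* $u_1,\dots,u_K\in\mathbb F_Q^N$, for some $N\ge2$. For each $j\in[K]$, it may also *display* one nonzero vector of $\mathbb F_Q^N$ as a key for $j$.

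Given $i\in[K]$ and nonzero keys $\kappa_1,\dots,\kappa_K\in\mathbb F_Q^N$, define $p_{i,\kappa}$ as follows.

- The label is $\omega\in R_i$ with probability $\mu(\omega)$, and $\star$ with probability $s$.
- The tags are independent of each other and of the label. The tag $u_i$ is uniform on $\mathbb F_Q^N$. For $j\ne i$, the tag $u_j$ is uniform on the hyperplane $\kappa_j^\perp$.
- A point labelled $\omega$ displays $\kappa_j$ for exactly those $j$ with $\omega\notin R_j$. A point labelled $\star$ displays $\kappa_j$ for all $j\ne i$.

Let $\mathcal C_\mu$ contain all these distributions, over all $N$, and set $\theta(p_{i,\kappa})=\theta_i$. This is well defined because only the $i$th tag has full support.

**The adversary $V$.** Fix $\zeta>0$ with $\zeta(1-s+a)<a'-a$. On a sample of size $m$, the adversary does the following.

1. It records the displayed keys and deletes the points labelled $\star$.
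2. For each $j$ with no recorded key, it draws a key uniformly from the nonzero vectors orthogonal to all remaining $j$th tags.
3. It inserts points until each $\omega\in\Omega$ labels exactly $m_\omega=\lceil(1+\zeta)\mu(\omega)m\rceil$ points. A new point has independent uniform tags in the hyperplanes of the $K$ keys. It displays the keys of those $j$ with $\omega\notin R_j$.

If this cannot be done within the budget $(a',s)$, then $V$ leaves the sample unchanged.

## 5 General technique for learning against adaptive adversaries

For $\varphi:\mathcal X^n\to[0,1]$ and a sample $R$, let $\bar\varphi(R)$ be the mean of $\varphi$ on $n$ points drawn from $R$ without replacement. The following lemma is proved in Appendix A.1.

**Lemma 5.1.** *Let $\gamma,\delta\in(0,1)$ and $2\gamma\le\lambda\le1$. Put $\ell=\lceil\max\{n/\gamma,\,1/(\gamma^2\delta)\}\rceil$, and let $m\ge6\ell^3/\delta^4$. Suppose $\mathbb E_{q^n}\varphi\le\delta$ for every distribution $q$ with $(\lambda-\gamma)q\le p$. Then*
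$$\mathbb E_{S\sim p^m}\Big[\max_{R\subseteq S,\ |R|\ge\lambda m}\bar\varphi(R)\Big]\le3\delta .$$

We use it to build a confidence set. This step does not need tameness.

**Theorem 5.2.** *Consider a subtractively $f$-robust problem. Let $a<a'$, $h\ge2$ and $\delta\in(0,1)$. For all sufficiently large $m$ there is a map $T\mapsto\widehat\Theta(T)\subseteq\Theta$ such that:*

1. *against every adaptive $(a,s)$-adversary, $\theta(p)\in\widehat\Theta(T)$ with probability at least $1-\delta$;*
2. *for every $T$, every family of at most $h$ members of $\widehat\Theta(T)$ is $(f,a',s)$-admissible.*

*Proof.* Put
$$\rho=1-\beta_0,\qquad \xi=\frac{a'-a}{1-s+a'},\qquad\gamma=\frac{\xi\rho}{3},\qquad\delta_0=\frac{\gamma\delta}{3h}.$$
For each multiple $\lambda$ of $\gamma$ in $[2\gamma,1]$, choose a learner $A_\lambda$ for oblivious subtractive budget $1-\lambda+\gamma$. It should have error $f(1-\lambda+2\gamma)$ and failure probability at most $\delta_0$. We may take a common sample size $n$ for these learners.

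For a sample $R$ with $\rho m\le|R|\le m$, let $\lambda(R)$ be $|R|/m$ rounded down to a multiple of $\gamma$. Run $A_{\lambda(R)}$ on $n$ points drawn from $R$ without replacement. Say that $R$ *supports* $\theta$ if the output has loss at most $f(1-\lambda(R)+2\gamma)$ for $\theta$ with probability greater than $1-1/h$. Say that a sample *certifies* $\theta$ if all its subsets of size at least $\rho m$ support $\theta$.

Apply Lemma 5.1 with $\delta_0$, taking $\varphi$ to be the probability that $A_\lambda$ fails for $\theta(p)$. By Markov's inequality and a union bound over $\lambda$, the clean sample fails to certify $\theta(p)$ with probability at most $3h\delta_0/\gamma=\delta$.

Let $m'=m-\lfloor sm\rfloor$. Pad or trim $T$ arbitrarily to size $m'+\lfloor am\rfloor$. In either case it still contains at least $m'$ clean points. Define
$$\widehat\Theta(T)=\{\theta:\text{some }R\subseteq T\text{ of size }m'\text{ certifies }\theta\}.$$
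Certification passes to subsets, so the first claim follows.

For the second claim, let $R_1,\dots,R_K$ certify $\theta_1,\dots,\theta_K$, where $K\le h$. Regard them as sets of positions in $T$, and give each position mass $(1-s)/m'\le1/m$. This is an $(a,s)$-system $(\Omega,\mu)$.

If $c(I)\le\beta_0$, then $|R_I|\ge(1-c(I))m\ge\rho m$. So $R_I$ supports every $\theta_i$ with $i\in I$. The failure probabilities sum to less than one, and $1-\lambda(R_I)\le c(I)+\gamma$. Hence some answer $y_I$ satisfies
$$\max_{i\in I}L(\theta_i,y_I)\le f(c(I)+3\gamma). \tag{2}$$

It remains to absorb the term $3\gamma$. Attach to each point of $\Omega$ independent bits $z_1,\dots,z_K$, each equal to one with probability $1-\xi$. Divide the resulting measure by $1-\xi$, and put $R_i'=R_i\cap\{z_i=1\}$. This is an $(a',s)$-system. For $|I|\ge2$, its costs satisfy
$$c'(I)=1-(1-\xi)^{|I|-1}(1-c(I))\ge c(I)+\xi(1-c(I)).$$
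If $c(I)\le\beta_0$, this is at least $c(I)+3\gamma$, and (2) applies. If $c(I)>\beta_0$, then $f(c'(I))=\infty$. Singletons have answers of loss zero. $\square$

The sample size is cubic in $n$ and polynomial in $h$, $1/\gamma$ and $1/\delta$. The construction uses the oblivious learners as black boxes and needs no other knowledge of $\mathcal C$.

## 6 Universal adversaries

We first show that $\mathcal C_\mu$ is robust to oblivious adversaries, and then that $V$ hides the index $i$.

**Lemma 6.1.** *The problem $\mathcal C_\mu$ is subtractively $f$-robust. If $\beta_0<1/2$, it is $f$-robust.*

*Proof.* The learner splits its sample into two halves of size $n$. It *refutes* $j$ if the first half displays a key $v$ for $j$ such that more than $n/2$ points of the second half have $u_j\in v^\perp$. A tag of a different dimension does not lie in $v^\perp$.

Let $I$ be the set of unrefuted indices. The learner outputs $y_I$ if $|I|\ge2$, and an answer of loss zero for $\theta_j$ if $I=\{j\}$. If $I$ is empty, it outputs anything.

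It suffices to consider budgets $\beta'<\beta\le\beta_0$. Let $q$ be a corruption of $p=p_{i,\kappa}$ with budget $\beta'$. There is $\tau>0$, depending only on $Q$ and $\beta_0$, such that
$$q(u_i\in v^\perp)\le\tfrac12-\tau\quad(v\ne0),\qquad q(u_j\in\kappa_j^\perp)\ge\tfrac12+\tau\quad(j\ne i).$$
For a subtractive adversary, the first probability is at most $1/(Q(1-\beta_0))$ and the second equals one. For a general adversary, they are at most $1/Q+\beta_0$ and at least $1-\beta_0$.

Condition on the first half and apply Hoeffding's inequality. Except with probability $(n+K)e^{-2\tau^2n}$, the index $i$ is not refuted, and every $j\ne i$ whose true key appears in the first half is refuted.

Now fix $I'\ni i$ with $|I'|\ge2$ and $c(I')>\beta$. Under $p$, a point displays the true key of some $j\in I'\setminus\{i\}$ exactly when its label is outside $R_{I'}$. This has probability $c(I')$. Under $q$, such a key is therefore displayed with probability at least $\beta-\beta'$. Except with probability $2^Ke^{-(\beta-\beta')n}$, the first half contains such a point for every such $I'$.

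Outside these failure events, $i\in I$, and either $I=\{i\}$ or $c(I)\le\beta$. The loss is then at most $f(\beta)$. The failure probability tends to zero uniformly over the class. $\square$

The next lemma says that a forged key looks like a real one.

**Lemma 6.2.** *Let $t\le m$ and $N=2m$. Draw $x_1,\dots,x_t$ independently and uniformly, either from $\mathbb F_Q^N$ or from one uniformly random hyperplane. Then draw $v$ uniformly from the nonzero vectors orthogonal to all of them. The law of $(v,x_1,\dots,x_t)$ is within total variation distance $Q^{1-m}$ of the law obtained by first drawing $v\ne0$ uniformly and then drawing the $x_j$ independently and uniformly from $v^\perp$.*

*Proof.* In each of the three experiments, the $x_j$ are linearly dependent with probability at most $\sum_{j<m}Q^{j-(N-1)}\le Q^{1-m}$. Each law is invariant under $\mathrm{GL}_N(\mathbb F_Q)$, with $v$ regarded as a linear functional. This group acts transitively on the pairs consisting of a nonzero functional and an independent $t$-tuple in its kernel. So the three laws agree when conditioned on linear independence. $\square$

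**Lemma 6.3.** *Let $N=2m$, draw the keys independently and uniformly from the nonzero vectors, and let $S\sim p_{i,\kappa}^m$. There is a law $P_m$, not depending on $i$, with the following property. Conditioned on an event of probability at least $1/2-o(1)$, the law of $V(S)$ is within $KQ^{1-m}$ of $P_m$.*

*Proof.* To draw from $P_m$, choose $K$ independent uniform nonzero keys. Then generate $m_\omega$ points of each label $\omega$ as in step 3 of $V$.

Let $G$ be the event that $S$ has at most $sm$ points labelled $\star$ and at most $m_\omega$ points of each label $\omega$. The central limit theorem and the law of large numbers give $\Pr[G]\ge1/2-o(1)$. On $G$, the number of insertions is at most
$$(1+\zeta)(1-s+a)m+|\Omega|-(1-s)m,$$
which is at most $a'm$ for large $m$. Step 2 is possible because $N>m$. So $V$ carries out all three steps.

The event $G$ depends only on the labels, so condition on labels for which it holds. For each $j$, consider the key used by $V$ together with the $j$th tags of the retained points. These $K$ objects are independent.

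If the key for $j$ was recorded, then $j\ne i$, and the $j$th object has exactly the law it has under $P_m$. Otherwise it is within $Q^{1-m}$ of that law, by Lemma 6.2. Given the keys, the inserted points have the same law as under $P_m$. $\square$

### 6.1 Proof of Theorem 4.3

For the first part, take $h$ from Definition 3.1 for the pair $f^\sharp(a',s)<r$, and apply Theorem 5.2. Every subset of $\widehat\Theta(T)$ with at most $h$ elements has radius at most $f^\sharp(a',s)$. So some answer has loss at most $r$ on all of $\widehat\Theta(T)$, and the learner outputs it.

For the second part, choose an admissible family of radius greater than $r$ and form $\mathcal C_\mu$. Lemma 6.1 gives the oblivious guarantees.

Every answer has loss greater than $r$ for some $\theta_i$. Thus for any learner there is an $i$ for which, on input from $P_m$, the loss exceeds $r$ with probability at least $1/K$. By Lemma 6.3 and averaging over the keys, the learner fails against $V$ on some $p_{i,\kappa}$ with probability at least
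$$\big(\tfrac12-o(1)\big)\big(\tfrac1K-KQ^{1-m}\big).$$
This is at least $1/(3K)$ for all large $m$. $\square$

## 7 Subtractive versus additive budgets

Let $L$ take values in $\{0,1\}$. Call $y$ *acceptable* for $\theta$ if $L(\theta,y)=0$. In this section, "solvable" means solvable with error zero.

The *Helly number* is the least $h$ such that every set of targets with no common acceptable answer has a subset of at most $h$ targets with none. The *breakdown point* $\beta^*$ of a problem is the supremum of the budgets below one at which it is solvable against oblivious subtractive adversaries. It is zero if there are no such budgets.

**Theorem 7.1.** *Let $L$ have Helly number $2\le h<\infty$.*

1. *Every problem is solvable against adaptive $(a,s)$-adversaries when $s+(h-1)a<\beta^*$.*
2. *No problem with $\beta^*<1$ is solvable against them when $s+a/(h-1)>\beta^*$.*
3. *Let $0\le s<\beta<1/2$. Some problem is solvable against all oblivious adversaries with any budget below $\beta$, but is adaptively unsolvable whenever $s+(h-1)a>\beta$. Another problem has $\beta^*=\beta$ and is adaptively solvable whenever $s+a/(h-1)<\beta$.*

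*Proof.* (1) Choose $a'>a$ with $\beta_0:=s+(h-1)a'<\beta^*$. Apply Theorem 5.2 to the profile that is zero on $[0,\beta_0]$ and infinite elsewhere. By inequality (1), any $h$ members of $\widehat\Theta(T)$ have a common acceptable answer. Hence all of them do.

(2) We extend the inversion argument of Lechner et al. (2025). Suppose the problem is adaptively solvable, and let $\beta<\min\{1,\,s+a/(h-1)\}$. We solve it against oblivious subtractive budget $\beta$.

Take $m$ large and an adaptive learner $A$ with failure probability at most $\delta/h$. Call a sample $S$ of size $m$ *safe* for $\theta$ if, on every $(a,s)$-corruption of $S$, the output of $A$ is acceptable for $\theta$ with probability greater than $1-1/h$. An adversary can choose a violating corruption whenever one exists. So $S\sim p^m$ is safe for $\theta(p)$ with probability at least $1-\delta$.

Put $m'=m-\lfloor sm\rfloor$ and $n=\max\{0,\,m'-\lfloor am/(h-1)\rfloor\}$. Given a sample $R$ of size $n$, let $F(R)$ be the set of targets for which some $S\supseteq R$ is safe.

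Suppose $(1-\beta)q\le p$. Then $p$ is a mixture in which $q$ has weight $1-\beta$, and $\lim n/m<1-\beta$. So $R\sim q^n$ can be coupled with $S\sim p^m$ such that $R\subseteq S$ with probability $1-o(1)$. Thus $\theta(p)\in F(R)$ with probability at least $1-\delta-o(1)$.

Let $S_1,\dots,S_K\supseteq R$ be safe for $\theta_1,\dots,\theta_K$, where $K\le h$. Choose $D_j\subseteq S_j\setminus R$ of size $m'-n\le am/(h-1)$. The multiset sum of $R,D_1,\dots,D_K$ is an $(a,s)$-corruption of every $S_j$. Some output of $A$ on it is therefore acceptable for all the $\theta_j$. By the definition of $h$, some answer is acceptable for all of $F(R)$, and the oblivious learner outputs it.

(3) By minimality of $h$, there are targets $\theta_1,\dots,\theta_h$ with no common acceptable answer such that every proper subfamily has one. Let $f$ be zero on $[0,\beta)$ and infinite elsewhere. The disjoint system with $a_0=(\beta-s)/(h-1)$ has $c([h])=\beta$. So the family is $(f,a_0,s)$-admissible, and Theorem 4.3 gives the first problem.

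For the second, give $p_i=(1-\beta)\delta_0+\beta\delta_i$ the target $\theta_i$, for $i\in[h]$. Its breakdown point is $\beta$. After corruption, $i$ occurs at least $(\beta-s-o(1))m$ times with high probability. Some other element of $[h]$ occurs at most $am/(h-1)$ times. So a least frequent $j\in[h]$ differs from $i$, and the learner outputs an answer acceptable for all targets other than $\theta_j$. $\square$

Selecting the true one among any number of composite hypotheses has $h=2$. So does estimating a real parameter to a fixed tolerance. For every such problem with $\beta^*<1$, the adaptive threshold is $a+s=\beta^*$.

At the other extreme, naming one *false* hypothesis out of $K$ has $h=K$. Such a problem can tolerate oblivious corruption of 49% of the data and still fail under adaptive insertion of a $1/K$ fraction.

## 8 Estimation, distribution learning and lists

Let $E\neq\{0\}$ be a dual normed space, such as a finite-dimensional space or a Hilbert space. Take $\Theta=\mathcal Y=E$ and $L(\theta,y)=\|\theta-y\|$. The *Jung constant* $J$ is the supremum of $\operatorname{rad}(F)/\operatorname{diam}(F)$ over bounded sets with at least two points. Finite sets suffice, because closed balls are weak-* compact. For Euclidean $\mathbb R^d$, it equals $\sqrt{d/(2d+2)}$ (Jung, 1901).

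**Corollary 8.1.** *If $a+s<1$, every subtractively $\alpha$-robust problem with this loss is solvable against adaptive $(a,s)$-adversaries with every error above $2J\alpha(a+s)$.*

*Conversely, let $\varepsilon>0$, let $a>0$ be sufficiently small, and let $s\le a$. Some $\alpha$-robust problem is not solvable with error $(2J-\varepsilon)\alpha(a+s)$ against $(a',s)$-adversaries for any $a'>a$.*

*Proof.* Apply Theorem 5.2 with $h=2$, with $a'$ close to $a$, and with cutoff $a'+s$. By inequality (1), $\widehat\Theta(T)$ has diameter at most $2\alpha(a'+s)$. Output an approximate center of it.

For the converse, choose $K$ points whose ratio of radius to diameter exceeds $J-\varepsilon/2$. Scale them to diameter $2\alpha(a+s)$. Take $a$ small enough that the disjoint system exists and $a+s\le1/6$. The centroid of any $k\ge2$ of the points is within
$$2\alpha(a+s)(1-1/k)\le\alpha\big(s+(k-1)a\big)$$
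of each of them. This inequality is equivalent to $(k-2)((k-1)a-s)\ge0$.

The family is thus admissible for $f(\beta)=\alpha\beta$ with cutoff $1/3$, and Theorem 4.3 applies. For $\beta>1/3$, any fixed member of the family is an answer with error at most $\alpha\beta$. $\square$

Distribution learning needs a separate lower bound, because its target must be the sampled distribution itself.

**Theorem 8.2.** *Let $\eta<1/2$. A subtractively $\alpha$-robust class of distributions is learnable with every error above $2\alpha\eta$ against adaptive additive adversaries with budget $\eta$. Against adaptive replacement, it is learnable with every error above $4\alpha\eta$. Neither $2$ nor $4$ can be replaced by a smaller absolute constant, even for classes that are $\alpha$-robust against all oblivious adversaries.*

The upper bound follows by outputting any member of the confidence set. For the lower bound, we split the distribution into one block for each subset of $[K]$, and secret-share the key of a block among the members of that subset. The full proof is in Appendix A.2.

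Our last application uses systems other than the disjoint one.

**Corollary 8.3.** *Let $s<\beta<1$ and $D=1-s+a$. Consider problems whose target $\theta(p)\in\mathbb N$ can be identified exactly against every oblivious subtractive budget below $\beta$.*

*If $(1-s)^2>(1-\beta)D$, then against adaptive $(a,s)$-adversaries one can output, with arbitrarily high probability, a list containing $\theta(p)$ of size at most*
$$\frac{(\beta-s)D}{(1-s)^2-(1-\beta)D}.$$
*If $(1-s)^2<(1-\beta)D$, no list size suffices for all such problems.*

*Proof.* For a finite list $y$, let $L(\theta,y)=|y|-1$ if $\theta\in y$, and $\infty$ otherwise. This loss is tame, and $\operatorname{rad}(F)=|F|-1$. Let $f$ be zero on $[0,\beta)$ and infinite elsewhere. Then $K$ distinct targets are admissible exactly when some system has $\mu(R_i\cap R_j)\le1-\beta$ for all $i\ne j$.

As in the bound of Johnson (1962), Cauchy–Schwarz applied to $\sum_i\mathbf 1_{R_i}$ gives
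$$K^2(1-s)^2\le D\big(K(1-s)+K(K-1)(1-\beta)\big).$$
This rearranges to the stated bound. Its integer part does not change when $a$ increases slightly, so the first part of Theorem 4.3 applies.

In the other case, decrease $a$ slightly while keeping the strict inequality. Take independent sets of measure $1-s$ in a space of measure $D$. Their pairwise intersections have measure $(1-s)^2/D<1-\beta$. So families of every size are admissible, and the second part of Theorem 4.3 applies. $\square$

## A Proofs

### A.1 Proof of Lemma 5.1

Choose a maximizing $R$ for each $S$, mark its points, and order $S$ uniformly at random. This gives exchangeable pairs $Z_j=(X_j,b_j)$, where the $X_j$ are independent draws from $p$ and $b_j\in\{0,1\}$ is the mark. Define
$$H_t=H(b_{t+1}\mid X_{t+1},Z_1,\dots,Z_t),$$
with entropy measured in nats. These numbers lie in $[0,1]$. They are nonincreasing by exchangeability.

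Let $g=\lceil\ell/\delta^2\rceil$. By telescoping, some $t\in\{0,\ell,\dots,(g-1)\ell\}$ has $H_t-H_{t+\ell}\le1/g$. Fix this $t$. Write $\Pi=(Z_1,\dots,Z_t)$ and $W=(Z_{t+1},\dots,Z_{t+\ell})$. Let $X_W$ and $b_W$ be the points and marks of $W$. Put
$$\pi_\Pi(x)=\Pr[b_{t+1}=1\mid\Pi,X_{t+1}=x],$$
with an arbitrary value if the condition has probability zero. Given $\Pi$, let $W'$ consist of $\ell$ independent pairs $(x,b)$ with $x\sim p$ and $b\sim\operatorname{Bernoulli}(\pi_\Pi(x))$.

**The two blocks are close.** The chain rule and exchangeability give
$$\mathrm{KL}\big((\Pi,W)\,\|\,(\Pi,W')\big)=I(X_W;\Pi)+\ell H_t-H(b_W\mid X_W,\Pi).$$
Expand the last entropy one mark at a time, and condition each mark further on all other marks in $W$. This shows that it is at least $\ell H_{t+\ell-1}\ge\ell H_{t+\ell}$. The last two terms therefore contribute at most $\ell/g\le\delta^2$.

For the first term, form $\lfloor(m-t)/\ell\rfloor$ disjoint blocks of length $\ell$ from $X_{t+1},\dots,X_m$. They are independent of each other and of $X_1,\dots,X_t$. So their mutual informations with $\Pi$ sum to at most $H(b_1,\dots,b_t)\le t$. By exchangeability these mutual informations are equal. Since $m\ge6\ell^3/\delta^4$,
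$$I(X_W;\Pi)\le\frac{t}{\lfloor(m-t)/\ell\rfloor}\le\delta^2.$$
Pinsker's inequality now gives $d_{\mathrm{TV}}(W,W')\le\delta$.

**Comparing the two blocks.** Call a block *full* if it has at least $(\lambda-\gamma/2)\ell$ marks. A full block has at least $n$ marks. Let $\psi$ equal $\varphi$ of the first $n$ marked points on full blocks, and zero on all others.

Given $S$, the number of marks in $W$ is hypergeometric, with mean at least $\lambda\ell$ and variance at most $\ell/4$. By Chebyshev's inequality, $W$ fails to be full with probability at most $1/(\gamma^2\ell)\le\delta$. Given $S$ and the positions of the marks, the points of $R$ fill those positions in uniformly random order. Hence
$$\mathbb E\psi(W)\ge\mathbb E\bar\varphi(R)-\delta.$$

For $W'$, condition on $\Pi$ and put $\lambda_\Pi=\mathbb E_p\pi_\Pi$. If $\lambda_\Pi<\lambda-\gamma$, Chebyshev's inequality shows that $W'$ is full with probability at most $\delta$. Otherwise, given the marks, the marked points are independent draws from $q=\pi_\Pi\,p/\lambda_\Pi$, and $(\lambda-\gamma)q\le p$. In both cases $\mathbb E[\psi(W')\mid\Pi]\le\delta$.

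Combining the three estimates gives $\mathbb E\bar\varphi(R)\le3\delta$. $\square$

### A.2 Proof of Theorem 8.2

As in Corollary 8.1, the confidence set with $h=2$ has diameter at most $2\alpha(a'+s)$. Outputting any member, with $a'$ close to $a$, proves both upper bounds.

**The class.** Fix $K\ge2$, a prime $Q\ge5$, $\xi\in(0,1)$ and $0<a\le1/(2K)$. Take $s=0$ for additive adversaries and $s=a$ for replacement. Put $w=1-s-(K-1)a\ge1/2$ and $w_0=2^{-K}w$.

A *sharing* $\sigma$ in dimension $N\ge2$ consists of vectors $\sigma_{j,B}\in\mathbb F_Q^N$ for $j\in B\subseteq[K]$. We require that
$$\kappa_B=\sum_{j\in B}\sigma_{j,B}$$
is nonzero for every nonempty $B$. Note that $\kappa_\emptyset=0$. The *share* of $j$ is $\sigma_j=(\sigma_{j,B})_{B\ni j}$.

For $i\in[K]$, the distribution $p_{i,\sigma}$ has the following parts.

- It has mass $a$ on the *share point* $(j,\sigma_j)$ for each $j\ne i$.
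- If $s=a$, it has mass $a$ on one more share point, $(\star,(\sigma_j)_{j\ne i})$.
- It has mass $w_0$ on each *block* $\{B\}\times\mathbb F_Q^N$. This mass is uniform on the whole block if $i\in B$, and uniform on $\{B\}\times\kappa_B^\perp$ otherwise.

Every point also records $N$. The class contains all $p_{i,\sigma}$ in all dimensions. Observe that $p_{i,\sigma}$ does not depend on $\sigma_i$.

**The oblivious learner.** The learner finds $N$ by majority vote and splits its sample into two halves of size $n$. A *candidate* for $B$ is a nonzero sum $\sum_{j\in B}\sigma'_{j,B}$, where each $\sigma_j'$ occurs in the first half as a share of $j$ in dimension $N$. Each block has at most $n^K$ candidates.

A candidate $v$ is *accepted* if at least a $w_0/2$ fraction of the second half lies in $\{B\}\times v^\perp$. The learner spreads mass $w_0$ uniformly over $\{B\}\times v^\perp$ for an accepted $v$, or over the whole block if there is none. It spreads the remaining mass $1-w$ uniformly over the share points with empirical frequency at least $a/2$. If there are none, it uses an arbitrary share point.

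Let $d_{\mathrm{TV}}(q,p_{i,\sigma})\le\beta\le w_0/4$. The statements about the sample below hold with probability tending to one, uniformly in $N$, $\sigma$ and $q$.

If $\{B\}\times v^\perp$ is the true support within block $B$, its $q$-mass is at least $3w_0/4$. For any other hyperplane, the $q$-mass is at most $w_0/Q+\beta\le0.45w_0$. By Hoeffding's inequality and a union bound, all candidates are classified correctly. So block $B$ is learned exactly if $i\in B$, or if all true shares $\sigma_j$ with $j\in B$ occur in the first half.

Call a true share point *lost* if its $q$-mass is below $\xi a$. All other true share points occur in the first half. If $s=a$ and the $\star$ point is not lost, every block is learned exactly.

Otherwise, suppose $k-1$ of the points $(j,\sigma_j)$ are lost. Then $\beta\ge(1-\xi)(s+(k-1)a)$. A block can be wrong only if it omits $i$ and contains a lost index. These blocks have total mass at most
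$$\frac12-2^{-k}\ \le\ \frac{s+(k-1)a}{4(a+s)}\ \le\ \frac{\beta}{4(1-\xi)(a+s)}.$$
The middle expression is $(k-1)/4$ for $s=0$ and $k/8$ for $s=a$. The first inequality can be checked directly for $k\le3$ and is immediate for $k\ge4$.

If $\beta<a/3$, the share points are learned exactly. If $\beta\ge a/3$, they contribute error at most $1-w\le Ka\le3K\beta$. Finally, for $\beta>w_0/4$, any output has error at most $1\le2^{K+3}\beta$. The class is therefore $\alpha$-robust with
$$\alpha=\frac1{4(1-\xi)(a+s)}+3K+2^{K+3}. \tag{3}$$

**The adaptive adversary.** Let $a'>a$, and choose $\zeta$ as in Section 4. Take $N=2m$ and a uniformly random sharing.

The adversary deletes the $\star$ points and identifies $i$ as the index with no share point. For each $B\ni i$, it draws a uniform nonzero key $\tilde\kappa_B$ orthogonal to the sample points in block $B$. It then forges the share of $i$ by setting
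$$\tilde\sigma_{i,B}=\tilde\kappa_B-\sum_{j\in B\setminus\{i\}}\sigma_{j,B}.$$
Let $\tilde\sigma$ be $\sigma$ with this share substituted. The true distribution equals $p_{i,\tilde\sigma}$.

The adversary next adds copies until each of the $K$ points $(j,\tilde\sigma_j)$ occurs $\lceil(1+\zeta)am\rceil$ times. It fills each block up to $\lceil(1+\zeta)w_0m\rceil$ points, using uniform vectors orthogonal to that block's key in $\tilde\sigma$. The total size is $(1+\zeta)(1-s+a)m+O(1)$.

As in Lemma 6.3, these steps fit within the budget $(a',s)$ on an event of probability at least $1/2-o(1)$. This event depends only on the numbers of points of each type. Outside it, the adversary does nothing.

For $B\ni i$, the vectors $\sigma_{j,B}$ with $j\ne i$ are uniform and independent of $\kappa_B$. They are also independent of the sample points in block $B$. Apply Lemma 6.2 to each such block. Conditioned on the event above, the joint law of $\tilde\sigma$ and the corrupted sample is within $2^KQ^{1-m}$ of a law that does not depend on $i$. Under that law, $\tilde\sigma$ is a uniform sharing and every block is sampled orthogonally to its key.

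For a nonempty $B$, the two possible conditional laws on its block are at distance $1-1/Q$. By the triangle inequality in each block, every output $\hat p$ satisfies
$$\frac1K\sum_{i=1}^Kd_{\mathrm{TV}}(\hat p,p_{i,\tilde\sigma})\ \ge\ w_0\Big(1-\frac1Q\Big)\sum_{B\subseteq[K]}\frac{\min\{|B|,K-|B|\}}K\ \ge\ r_0,$$
where
$$r_0=\frac w2\Big(1-\frac1Q\Big)\Big(1-\frac1{\sqrt K}\Big).$$
The last step uses that $|B|$ has variance $K/4$ for a uniformly random $B$.

Thus every output has error at least $r_0$ for some $i$. As in Section 6.1, for large $m$ every learner has error at least $r_0$ with probability at least $1/(3K)$ on some member of the class.

Choose $K$ and $Q$ large and $\xi$ small. Then choose $a$ small and $a'$ close to $a$. By (3), the ratio $r_0/(\alpha a')$ comes arbitrarily close to $2$ when $s=0$, and to $4$ when $s=a$. Taking $\eta=a'$ completes the proof. $\square$
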